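# Spectral Bounds for Locally Private Resource Sharing with Public Share Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several parties with private linear programs draw on common resources without a trusted aggregator. A public matrix $W$ limits the fraction of each resource that each party may take. We ask how much utility must be lost when the messages satisfy $\rho$-zero-concentrated differential privacy and the capacities may be exceeded with probability at most $\beta\le 1/100$. Loss is measured in units of a known bound on the marginal value of capacity. Our answer is a quantity $\Psi$, a spectral norm of $W$ after clipping its entries and weighting its columns. When $\Psi$ is below an absolute constant, a dual decomposition with fixed clipping levels loses $O(\Psi)$. Conversely, suppose that $\rho\le1$ and that the shares of each resource sum to between $3/2$ and $\kappa$. Then every protocol, however interactive, loses $\Omega(\min\{\Psi,1\}/\sqrt{\log 2\kappa})$ in the worst case. For bounded $\kappa$, the bounds match up to constants for each individual matrix to which both apply. For the simpler task of privately adding the parties' vectors, with the same ranges of $\rho$ and $\beta$, the optimal maximum-norm error is $\Theta(\Psi)$ for every nonnegative matrix.

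## 1 Introduction

Partners that pool capacity are seldom alike. In an airline alliance, one carrier may sell a few seats on hundreds of flights while another sells many seats on a handful. Contracts can make these limits common knowledge. Demands, prices and actual use remain confidential.

Karaca, Aydın, Yıldırım and Birbil (2021) coordinate such partners by dual decomposition, with each party publishing its allotments under Gaussian noise. For $K$ parties, $m$ resources and privacy budget $\rho$, the noise term in their bound on the dual gap is proportional to $\sqrt{mK/\rho}$. They leave three matters unsettled. They note that the noise could be divided better among the resources. They propose adaptive clipping, for which they have no error bound. Finally, they ask about guaranteeing feasibility. Their experiments also impose market-share limits and find that the shares affect the outcome, although the shares do not enter their bound.

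These matters lead to one question: given the public share limits, what is the smallest loss that a locally private protocol can guarantee?

### 1.1 Contributions

The factor $\sqrt{mK}$ is the spectral norm of the all-ones matrix, which describes a market where anyone may take everything. We show that a clipped spectral norm $\Psi$ governs general markets. Throughout, privacy means zero-concentrated differential privacy (zCDP), and $\beta\le1/100$.

We first give an algorithm with fixed clipping levels, in which each party divides its budget according to a Perron eigenvector. If the marginal value of capacity is bounded and $\Psi<1/300$, its output is feasible and within $O(\Psi)$ of optimal with probability $1-\beta$ (Theorem 1).

Our main result is a lower bound against all fully interactive protocols with $\rho\le1$ (Theorem 2). When the shares of each resource total between $3/2$ and a constant, it matches the algorithm up to a constant factor, including the dependence on $\beta$. In this range, adaptive clipping, momentum and all other modifications can improve the worst-case loss by at most a constant factor. Moreover, for $\rho\le1$ and share totals of at least $3/2$, a protocol that never exceeds a capacity must incur a constant loss (Corollary 1).

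The same proof determines, for $\rho\le1$, the optimal error of locally private vector summation with arbitrary public ranges (Theorem 3).

### 1.2 Review of Related Literature

With a trusted aggregator, Hsu et al. (2016) solve separable convex programs through private prices. Huang and Zhu (2018) obtain nearly tight supply requirements for packing. We borrow their multiplicative price updates and their device of reserving capacity to obtain feasibility. Yang et al. (2026) treat online allocation under joint and local privacy, with consumption bounds common to all users. Muñoz Medina et al. (2021) and Benvenuti et al. (2024) guarantee feasibility when a central solver privatizes constraint data. Our resource-specific step sizes use the weighted entropy of Bubeck et al. (2017).

The closest lower bounds concern estimation. Duchi and Rogers (2019), building on Braverman et al. (2016), and Acharya et al. (2020) treat interactive protocols with identically distributed users, which corresponds to a constant matrix $W$. We take from this line of work the product structure of transcripts and the use of orthonormal perturbations. Aliakbarpour et al. (2025) give high-probability bounds when users have different budgets. Edmonds et al. (2020) characterize noninteractive query release by a factorization norm, with a common data domain for all users.

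In our problem, the range depends on both the party and the coordinate, so the resources compete for each party's budget. To our knowledge, matching bounds for each such matrix were not known for either allocation or summation. Lemma 1 is a form of the classical Schur test; see Mathias (1990). Our separation of the largest entries of a column from the rest follows an idea of Montgomery-Smith (1990).

## 2 Methodology

We scale all capacities to one and use natural logarithms. The public *share matrix* $W\in[0,1]^{K\times m}$ has rows $w_k$. Party $k$ holds a dataset $\mathcal D_k=(A_k,B_k,b_k,u_k)$, and its set of plans is
$$\mathcal X_k=\{(x_k,s_k): A_kx_k\le s_k,\ B_kx_k\le b_k,\ 0\le s_k\le w_k\}.$$
We assume that this set is nonempty and that the utility $u_k^\top x_k$ is bounded above on it. The private constraints may include production requirements. Define
$$Z(t)=\max\Big\{\sum_k u_k^\top x_k:\ (x_k,s_k)\in\mathcal X_k,\ \sum_k s_k\le t\mathbf 1\Big\}.$$
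This function is concave and nondecreasing, and $Z(1)$ is the optimal value.

**Assumption 1.** For a public $M>0$, the problem with capacities $7/8$ is feasible and $Z(7/8)\ge Z(1)-M/8$.

If every party may stay idle, any $M\ge Z(1)$ works. The assumption implies $\|\lambda^*\|_1\le M$ for the optimal prices, so it strengthens the price bound used by Karaca et al.

**Definition 1 (Private protocol).** A protocol has finitely many steps. At each step, one party publishes a message that depends on its dataset, its private coins and the transcript so far. Public coins belong to the transcript. At the end, each party privately chooses a plan in $\mathcal X_k$. The protocol is *$\rho$-private* if replacing any one dataset changes the law of the transcript by at most $\rho t$ in Rényi divergence of every order $t>1$.

We use the following facts from Bun and Steinke (2016). Adding $\mathcal N(0,\sigma^2)$ noise to a quantity of sensitivity $w$ is $w^2/(2\sigma^2)$-zCDP, and budgets add under adaptive composition. Pure $\epsilon$-privacy implies $(\epsilon^2/2)$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy. Both private algorithms of Karaca et al. satisfy Definition 1.

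**Definition 2 (Optimal loss).** A protocol is *$(\alpha,\beta)$-accurate* if, on every instance satisfying Assumption 1,
$$\mathbb P\Big[\sum_k s_k\not\le\mathbf 1\Big]\le\beta,\qquad \mathbb P\Big[\sum_k u_k^\top x_k<Z(1)-\alpha M\Big]\le\frac1{10}.$$
We write $\alpha^*(W,\rho,\beta)$ for the infimum of such $\alpha$ over $\rho$-private protocols.

Unlike the dual gap, this measure evaluates the plans that the parties carry out.

### 2.1 Dividing the Privacy Budget

Suppose party $k$ clips its use of resource $j$ at $\bar w_{kj}$ and spends a budget $r_{kj}$ on reporting it. The reported total has variance $\sum_k\bar w_{kj}^2/(2r_{kj})$. Balancing these variances leads to the spectral norm $\|\cdot\|$. Proofs are given in the appendices.

**Lemma 1.** *Let $G$ be a nonnegative matrix. Among nonnegative matrices $r$ that are positive on the support of $G$ and have row sums at most $\rho$,*
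$$\min_r\max_j\sum_{k:\,g_{kj}>0}\frac{g_{kj}^2}{r_{kj}}=\frac{\|G\|^2}{\rho}.$$
*A minimizer is $r_{kj}=\rho\,g_{kj}y_j/(Gy)_k$ on the support of $G$, where $y$ is a positive Perron eigenvector of $G^\top G$ on each connected component.*

We may also divide the failure probability among the resources. A *design* consists of caps $0\le\bar W\le W$ and numbers $\beta_j>0$ with $\sum_j\beta_j\le\beta$. Put $n_j=\log(1/\beta_j)$ and $N=\operatorname{diag}(n_j)$.

**Definition 3 (Clipped spectral norm).** The *value* of a design is
$$\max\Big\{\frac{\|\bar WN^{1/2}\|}{\sqrt\rho},\ \max_j\sum_k(w_{kj}-\bar w_{kj})\Big\}.$$
The infimum of this value over all designs is $\Psi=\Psi(W,\rho,\beta)$.

The first term measures noise and the second measures clipping bias.

### 2.2 Private Resource Allocation with Fixed Clipping

Fix a design of value at most $\psi>0$, and apply Lemma 1 to $G=\bar WN^{1/2}$. Set $\sigma_{kj}^2=\bar w_{kj}^2/(2r_{kj})$, with $\sigma_{kj}=0$ when the cap is zero. Then
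$$\sigma_j^2:=\sum_k\sigma_{kj}^2\le\frac{\psi^2}{2n_j}.\tag{1}$$

**Algorithm 1.** Set $c'=1-18\psi$, $\nu_j=n_j/\psi$ and $p_j^{(1)}=\beta_j$. For $t=1,\dots,T$:

1. Party $k$ finds $(x_k^{(t)},s_k^{(t)})\in\mathcal X_k$ maximizing $u_k^\top x_k-4M\,s_k^\top p^{(t)}$.
2. It publishes $\tilde s_{kj}^{(t)}=\min\{s_{kj}^{(t)},\bar w_{kj}\}+\mathcal N(0,T\sigma_{kj}^2)$ for each $j$, using independent noise.
3. Everyone computes $h_j^{(t)}=(\sum_k\tilde s_{kj}^{(t)}-c')/T$ and
$$p_j^{(t+1)}=p_j^{(t)}\exp\big(\nu_j(h_j^{(t)}-\gamma^{(t)})\big),$$
where $\gamma^{(t)}\ge0$ is the least number for which $\sum_jp_j^{(t+1)}\le1$.

Each party then carries out the average of its $T$ plans.

The algorithm is $\rho$-private, because each report costs at most $r_{kj}/T$ and $\sum_jr_{kj}\le\rho$.

### 2.3 Error Bounds

Below, $c$ and $C$ denote positive absolute constants, which we have not optimized.

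**Theorem 1.** *Let $\rho>0$, $0<\beta\le1/100$, $\psi\le1/300$ and $T\ge C(K\max_jn_j/\psi)^2$. Under Assumption 1, with probability at least $1-\beta$, Algorithm 1 respects all capacities and has utility at least $Z(1)-54\psi M$. Hence $\alpha^*\le54\Psi$ whenever $\Psi<1/300$.*

The next theorem limits every possible improvement.

**Theorem 2.** *Let $0<\rho\le1$ and $0<\beta\le1/100$. If every column sum of $W\in[0,1]^{K\times m}$ lies in $[3/2,\kappa]$, then*
$$\alpha^*(W,\rho,\beta)\ge\frac{c\,\min\{\Psi(W,\rho,\beta),1\}}{\sqrt{\log 2\kappa}}.$$

Some oversubscription is necessary: if all column sums are at most one, the parties need no coordination.

The proof hides a high or a low demand on each resource. A dual form of $\Psi$ selects demands that are hard to detect under any division of the budgets. An accurate protocol must identify most low-demand resources while almost never mistaking a high-demand resource for a low one. The events "resource $j$ is the only mistake" are disjoint. This yields the weights $\log(1/\beta_j)$ without any independence assumption on the protocol's errors.

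For summation, no condition on the column sums is needed.

**Theorem 3.** *Let $W$ be any nonnegative matrix, $0<\rho\le1$ and $0<\beta\le1/100$. Suppose party $k$ holds a vector $0\le s_k\le w_k$. Let $e^*$ be the infimum of all $e$ for which some $\rho$-private protocol publishes $\hat X$ satisfying $\mathbb P[\|\hat X-\sum_ks_k\|_\infty>e]\le\beta$ on all inputs. Then $c\Psi\le e^*\le3\Psi$.*

## 3 Analytical Study

The experiments of Karaca et al. have $\rho<1/2$ and let the claims total $1.5$ or $2$ times the capacity. We examine three market structures in the range $0<\rho\le1$ and $0<\beta\le1/100$, which is assumed throughout this section.

We start with dominant parties and with guaranteed feasibility.

**Corollary 1.** *Suppose that all column sums of $W$ are at least $3/2$. Then $\alpha^*\ge c\max_{k,j}w_{kj}$. Moreover, every $\rho$-private $(\alpha,0)$-accurate protocol has $\alpha\ge c$.*

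Thus one dominant party forces a constant worst-case loss, however many small parties join. So does the requirement of never exceeding a capacity.

Next, suppose each party has the same share of every resource.

**Corollary 2.** *If $w_{kj}=a_k$ for all $j$, then $\Phi/2\le\Psi\le\Phi$, where*
$$\Phi=\min_{\tau\ge0}\max\Big\{\sqrt{\frac{m\log(m/\beta)}{\rho}\sum_k\min\{a_k,\tau\}^2},\ \sum_k(a_k-\tau)_+\Big\}.$$

One common cap therefore suffices. The sum under the square root is the Herfindahl concentration index of the clipped shares. For equal shares $a_k=2/K$, we obtain $\Psi=\Theta(\min\{1,\sqrt{m\log(m/\beta)/(K\rho)}\})$.

Finally, consider a network with $d\ge2$ regions, each with $d^2$ carriers and $d$ regional resources. Every carrier uses the resources of its region and one global hub. Each regional resource also serves $d^3$ local firms that use nothing else. All nonzero shares equal $2/d^3$, so the column sums lie in $[2,3]$.

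The hub column, the carriers' regional blocks and the local firms' entries each form a matrix of norm $2d^{-3/2}$. Hence
$$\Psi\le6d^{-3/2}\sqrt{\log((d^2+1)/\beta)/\rho}.$$
A carrier that minimizes the sum of its own variances would split its budget evenly. The hub noise would then have standard deviation above $\sqrt{2/\rho}/d$. Dropping the carriers' regional reports instead would leave a bias of up to $2/d$. Both are polynomially larger than $\Psi$. A party's best split thus depends on the shares of the other parties.

## 4 Conclusion

For $\rho\le1$, $\beta\le1/100$ and share totals between $3/2$ and a constant, the clipped spectral norm determines the optimal worst-case loss whenever that norm is small. When it is not small, a constant loss is unavoidable.

Several questions remain. For large oversubscription, our allocation bounds differ by $\sqrt{\log2\kappa}$. The lower bounds cover zCDP with $\rho\le1$ and pure privacy with $\epsilon\le\sqrt2$, but not larger budgets or protocols that are only $(\epsilon,\delta)$-private. The hard instances also use production requirements. We have not shown the same bound for relative loss when all consumption is optional.

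## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

For any admissible $r$ and any vector $z$, Cauchy–Schwarz gives $(Gz)_k^2\le\rho\sum_jg_{kj}^2z_j^2/r_{kj}$. Summing over $k$ shows that $\|G\|^2\le\rho\max_j\sum_kg_{kj}^2/r_{kj}$.

Conversely, discard the zero columns. Perron–Frobenius, applied to each irreducible block of $G^\top G$, gives $y>0$ with $G^\top Gy\le\|G\|^2y$. The stated $r$ has row sums at most $\rho$, and
$$\sum_k\frac{g_{kj}^2}{r_{kj}}=\frac{(G^\top Gy)_j}{\rho y_j}\le\frac{\|G\|^2}{\rho}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Let $n_*=\max_jn_j$, so that $n_*\ge\log(m/\beta)$. Let $g^{(t)}=\sum_ks_k^{(t)}-c'\mathbf 1$ be the excess load. Then
$$h_j^{(t)}=\frac{g_j^{(t)}-\delta_j^{(t)}}{T}+\frac{\sigma_j\zeta_j^{(t)}}{\sqrt T},$$
where the $\zeta_j^{(t)}$ are independent standard normals. The clipped amount $\delta_j^{(t)}$ lies in $[0,\psi]$, and $|g_j^{(t)}-\delta_j^{(t)}|\le K$. Consider four events:

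- (a) $\zeta_j^{(t)}\le\sqrt{T/(2n_*)}$ for all $j,t$.
- (b) $\sum_{t,j}p_j^{(t)}(\zeta_j^{(t)})^2\le2T$.
- (c) $T^{-1/2}\sum_t\sigma_j\zeta_j^{(t)}\ge-2\psi$ for all $j$.
- (d) $T^{-1/2}\sum_{t,j}p_j^{(t)}\sigma_j\zeta_j^{(t)}\le2\psi$.

Event (a) fails with probability at most $mTe^{-T/(4n_*)}$. By Jensen's inequality, $\exp(\sum_jp_j^{(t)}(\zeta_j^{(t)})^2/4)$ has conditional mean at most $\sqrt2$ given the past. Hence (b) fails with probability at most $(2/e)^{T/2}$. By (1), event (c) fails with probability at most $\sum_j\beta_j^4$. The sum in (d) has conditionally centered Gaussian increments of variance at most $\max_j\sigma_j^2/T$, so (d) fails with probability at most $\beta^4$. For large $C$, these probabilities total at most $\beta$. Assume from now on that all four events hold.

By (a) and (1), we have $\nu_jh_j^{(t)}\le1$. For $y\ge0$ with $\sum_jy_j\le1$, define
$$V(y,p)=\sum_j\nu_j^{-1}\big(y_j\log(y_j/p_j)-y_j+p_j\big)\ge0.$$
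Consider one update from $p$ to $p^+$, and put $\hat p_j=p_je^{\nu_jh_j}$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$V(y,\hat p)-V(y,p)\le(p-y)^\top h+\sum_j\nu_jp_jh_j^2.$$
Since $\gamma>0$ implies $\sum_jp_j^+=1$,
$$V(y,p^+)-V(y,\hat p)=\gamma\sum_jy_j-\sum_jp_j^+\frac{e^{\nu_j\gamma}-1}{\nu_j}\le0.$$
Let $y$ be zero or a coordinate vector. Then $V(y,p^{(1)})\le1.01\psi$. Summing over $t$ and using (b) with $2\nu_j\sigma_j^2\le\psi$ gives
$$\sum_t(y-p^{(t)})^\top h^{(t)}\le1.01\psi+\frac{2n_*K^2}{\psi T}+2\psi\le4\psi.$$
Replacing $h^{(t)}$ by $g^{(t)}/T$ costs at most $\psi$ for clipping and, by (c) and (d), at most $4\psi$ for noise. With $\eta=\max\{0,\max_jT^{-1}\sum_tg_j^{(t)}\}$, we obtain
$$T^{-1}\sum_t(p^{(t)})^\top g^{(t)}\ge\eta-9\psi.$$
Let $U$ be the utility of the averaged plans. Comparing the maximizers in Step 1 with an optimal solution for capacity $c'$ yields
$$U-Z(c')\ge4M(\eta-9\psi).\tag{2}$$
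Because $c'\ge15/16$, concavity and Assumption 1 bound the slope of $Z$ beyond $c'$ by $2M$. Thus $U\le Z(c'+\eta)\le Z(c')+2M\eta$. Together with (2), this gives $\eta\le18\psi$, which is feasibility. Concavity also gives $Z(c')\ge Z(1)-18\psi M$, so (2) implies $U\ge Z(1)-54\psi M$. $\blacksquare$

### A.3 A Hard Distribution of Demands

For a probability vector $\pi$ on the resources, with support $J$, we now write
$$n_j=\log\frac1{\beta\pi_j},\qquad H=\sum_{j\in J}\pi_jn_j\ge\log\frac1\beta,\qquad\mu_j=\frac{\pi_jn_j}{H}.$$
Call $(\pi,\Theta)$, with $\Theta\in[0,1]^{K\times m}$, an *$(a,Q)$-certificate* for $W$ if
$$\sum_k\theta_{kj}w_{kj}\ge a\quad(j\in J),\qquad\rho\sum_k\max_j\pi_j\theta_{kj}^2\le QH.$$
Lemma 2 in Appendix B supplies an $(a,1)$-certificate whenever $0<a<\Psi$.

**Proposition 1.** *Let $0<\rho\le1$ and $0<\beta\le1/100$, and let $L\ge21$ be an integer. Given an $(a/8,25)$-certificate with $a>0$, put $\Delta=a/(5000\sqrt L)$. There are finitely supported random demands $d_{kj}\in[0,w_{kj}]$, with totals $X_j=\sum_kd_{kj}$, and an event $\mathcal G$ determined by their random construction, with the following properties.*

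*(i) $\mathbb P[\mathcal G]\ge1-\beta$, and on $\mathcal G$ we have $X_j\le3\Delta+2^{-L}\sum_kw_{kj}$ for all $j\in J$.*

*(ii) No $\rho$-private protocol in which party $k$ holds $(d_{kj})_j$ publishes a vector $Y$ satisfying both*
$$\mathbb P[\mathcal G,\ Y_j<X_j\text{ for some }j\in J]\le\beta,\qquad\mathbb P\Big[\mathcal G,\ \sum_{j\in J}\mu_j(Y_j-X_j)>10^{-8}\Delta\Big]\le\frac1{10}.$$

**Proof.** We consider only columns in $J$. Scale each column of $\Theta$ so that $\sum_k\theta_{kj}w_{kj}=\Delta$. The scaling factor is at most $1/(625\sqrt L)$. Hence $\theta_{kj}\le1/8$ and
$$112\rho L\sum_k\max_j\pi_j\theta_{kj}^2\le H/100.\tag{3}$$

*Step 1: three types of columns.* We choose weights $0\le\omega_{kj}\le w_{kj}$. Put $q_0=2^{-L}$. The *head* of column $j$ consists of its $\lceil n_j/100\rceil$ largest entries, or of all entries if there are fewer.

A column has type A if its head sums to at least $10^{-5}\Delta$. In this case, choose weights supported on the head with total $\Delta_j:=10^{-5}\Delta$.

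In any other column, give the head weight zero and put $\Delta_j:=\Delta/2$. Each remaining entry is at most $10^{-3}\Delta/n_j$, and these entries contribute at least $\Delta/2$ to $\sum_k\theta_{kj}w_{kj}$. Let $S_j$ be their sum of squares.

- Type B: $q_0S_j\le10^{-3}\Delta^2/n_j$. Use the remaining entries as weights, and scale down the $\theta_{kj}$ so that $\sum_k\theta_{kj}\omega_{kj}=\Delta_j$.
- Type C: $q_0S_j>10^{-3}\Delta^2/n_j$. Scale down the remaining entries to weights with $q_0\sum_k\omega_{kj}^2=10^{-3}\Delta^2/n_j$. Redefine $\theta_{kj}=\Delta_j\omega_{kj}/\sum_l\omega_{lj}^2$. Then $\theta_{kj}\le q_0/2$ and $\sum_k\theta_{kj}^2=250q_0n_j$.

Inequality (3) still holds with the maximum restricted to type B. Both types B and C satisfy
$$\sum_k\theta_{kj}\omega_{kj}=\frac\Delta2,\qquad\max_k\omega_{kj}\le\frac{\Delta}{10^3n_j},\qquad q_0\sum_k\omega_{kj}^2\le\frac{\Delta^2}{10^3n_j}.\tag{4}$$

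*Step 2: the demands.* Draw $v\in\{0,1\}^J$ uniformly. The demands are $d_{kj}=\omega_{kj}\xi_{kj}$, for bits $\xi_{kj}$ defined as follows. In type A columns, set $\xi_{kj}=v_j$.

In the other columns, assign to each entry the smallest *level* $q_{kj}\in\{2^{-1},\dots,2^{-L}\}$ with $q_{kj}\ge4\theta_{kj}$. Thus $q_{kj}\le8\theta_{kj}+q_0$. Each party independently selects level $q$ with probability $q$, and selects no level with the remaining probability. Its bits at the selected level are independent, with means $1/2+v_j\theta_{kj}/q_{kj}$. Its bits at all other levels are zero. Given $v$, the parties' inputs are independent.

In every column, $\mathbb E[X_j\mid v]=\tau_j+v_j\Delta_j$. Here $\tau_j=0$ for type A, and otherwise
$$\tau_j=\tfrac12\sum_k\omega_{kj}q_{kj}\le2\Delta+q_0\sum_kw_{kj}.$$
Let $\mathcal G$ be the event that $|X_j-\tau_j-v_j\Delta_j|\le\Delta_j/4$ for all $j$. Type A columns always satisfy this condition. In the other columns, $\mathbb P[\xi_{kj}=1\mid v]\le5\theta_{kj}+q_0/2$. By (4), $\operatorname{Var}(X_j\mid v)\le3\Delta^2/(10^3n_j)$. Bernstein's inequality bounds the failure probability in column $j$ by
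$$2\exp\Big(-\frac{(\Delta/8)^2}{7\Delta^2/(10^3n_j)}\Big)\le2e^{-2n_j}\le\beta\pi_j.$$
A union bound proves (i).

*Step 3: privacy limits the information.* Fix a $\rho$-private protocol, and let $P_v$ be the law of its transcript given $v$. If $v_j=0$, let $v^j$ be $v$ with that coordinate changed to one. Define
$$D_j=\mathbb E\big[\mathrm{KL}(P_v\|P_{v^j})\mid v_j=0\big].$$
We claim that
$$\sum_j\pi_jD_j\le1+H/50.\tag{5}$$

Only finitely many inputs occur, so the message kernels have densities with respect to input-independent kernels. Grouping the messages by author writes the transcript density as $\prod_kf_k(z\mid d_k)$. By conditional independence, $P_v$ has density $\prod_kf_k(z\mid v)$, where $f_k(z\mid v)=\mathbb E[f_k(z\mid d_k)\mid v]$. Taking logarithms gives
$$\mathrm{KL}(P_v\|P_{v^j})=\sum_k\mathrm{KL}(P_v\|P_v^{kj}),\tag{6}$$
where $P_v^{kj}$ is the transcript law when only party $k$ draws its input under $v^j$.

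Each term in (6) is at most $\rho$, by privacy and joint convexity. In a type A column only the head contributes, so $D_j\le1+n_j/100$.

For the other columns, fix $v$ and $k$. Let $R(d,z)$ be the density, relative to $P_v$, of the transcript when party $k$ holds $d$ and the other inputs are drawn under $v$. Privacy at Rényi order two and joint convexity of the $\chi^2$-divergence give
$$\mathbb E_{z\sim P_v}(R(d,z)-1)^2\le e^{2\rho}-1\le7\rho\quad\text{for every }d.$$
For $j$ of type B or C with $v_j=0$, put $\phi_j=2\xi_{kj}-1$ and
$$F_j(z)=\mathbb E[\phi_jR(d_k,z)\mid v,\ \text{party }k\text{ selects }q_{kj}],\qquad I_{kj}=\mathbb E_{P_v}F_j^2.$$
Given the selected level, the signs $\phi_j$ at that level are orthonormal with mean zero. Bessel's inequality, applied to $R(\cdot,z)-1$, shows that the $I_{kj}$ at one level sum to at most $7\rho$. Therefore
$$I_{kj}\le7\rho,\qquad\sum_{j:\,v_j=0}I_{kj}\le7\rho L.\tag{7}$$
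Changing $v$ to $v^j$ multiplies the probability of party $k$'s level and bits by
$$1+\mathbf 1\{\text{level}=q_{kj}\}\,\frac{2\theta_{kj}}{q_{kj}}\,\phi_j\ \ge\ \frac12.$$
Hence $dP_v^{kj}/dP_v=1+2\theta_{kj}F_j\ge1/2$, and
$$\mathrm{KL}(P_v\|P_v^{kj})\le\chi^2(P_v\|P_v^{kj})\le8\theta_{kj}^2I_{kj}.$$
For type C, this gives $D_j\le56\cdot250\,q_0n_j\le n_j/100$. For type B, write $D_j=2\,\mathbb E[\mathbf 1\{v_j=0\}\mathrm{KL}(P_v\|P_{v^j})]$. Then (7) and (3) give
$$\sum_{j\text{ of type B}}\pi_jD_j\le112\rho L\sum_k\max_{j\text{ of type B}}\pi_j\theta_{kj}^2\le H/100.$$
Adding the three types proves (5).

*Step 4: accuracy requires more information.* Suppose $Y$ satisfies both inequalities in (ii). Let $S=\{j:Y_j<\tau_j+\Delta_j/2\}$ be the set of resources declared to have low demand. Define
$$\mathcal E_j=\{j\in S,\text{ and }v_i=0\text{ for all }i\in S\setminus\{j\}\},\qquad p_j^b=\mathbb P[\mathcal E_j\mid v_j=b].$$
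If $\mathcal G$ holds and $Y\ge X$, then $v$ vanishes on $S$. The events $\mathcal E_j\cap\{v_j=1\}$ are therefore contained in an event of probability at most $2\beta$. They are also disjoint, so
$$\sum_jp_j^1\le4\beta.\tag{8}$$

With probability at least $0.88$, we have $\mathcal G$, $Y\ge X$ and $\sum_j\mu_j(Y_j-X_j)\le10^{-8}\Delta$. In that case, $\mathcal E_j$ holds for every $j\in S$. Each $j\notin S$ with $v_j=0$ has $Y_j-X_j\ge10^{-5}\Delta/4$, so these indices have total $\mu$-weight at most $0.004$. It follows that
$$\sum_j\mu_jp_j^0\ge2(0.5-0.12-0.004)>\tfrac34.\tag{9}$$

The event $\mathcal E_j$ depends only on the transcript and on $(v_i)_{i\ne j}$. The divergence between the laws of this pair under $v_j=0$ and $v_j=1$ is $D_j$. By data processing,
$$D_j\ge p_j^0\log\frac1{p_j^1}-\log2\ge p_j^0n_j-\log\Big(1+\frac{p_j^1}{\beta\pi_j}\Big)-\log2.$$
Averaging with weights $\pi_j$ and using (8), (9) and Jensen's inequality, we get
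$$\sum_j\pi_jD_j\ge\tfrac34H-\log10.$$
Together with (5), this yields $H\le(1+\log10)/0.73<4.6$, contradicting $H\ge\log100$. $\blacksquare$

### A.4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Fix $0<a<\min\{\Psi,1\}$. Take an $(a,1)$-certificate, scaled so that $\sum_k\theta_{kj}w_{kj}=a$ on the support of $\pi$.

We first choose the parties that will have hidden demands. Put each party in a set $I$ independently with probability $1/2$. Call resource $j$ *open* if $\sum_{k\notin I}w_{kj}\ge1/4$. For any $k$, the other parties' shares of $j$ total at least $1/2$. By symmetry, $\mathbb P[k\in I,\ j\text{ open}]\ge1/4$. Hence some choice of $I$ satisfies
$$\sum_{j\text{ open}}\mu_j\sum_{k\in I}\theta_{kj}w_{kj}\ge a/4.$$
Let $J'$ consist of the open resources in the support of $\pi$ whose inner sum is at least $a/8$. Each inner sum is at most $a$, so $\mu(J')\ge1/8$.

Put $P=\pi(J')$, and let $\pi'=\pi/P$ on $J'$. Since $P\log(1/P)\le1/e$ and $H\ge\log100$, the corresponding quantity $H'$ satisfies
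$$H'=\frac1P\sum_{j\in J'}\pi_jn_j-\log\frac1P\ge\frac{H/8-1/e}{P}\ge\frac{H}{25P}.$$
Thus $(\pi',\Theta)$ is an $(a/8,25)$-certificate for $W$ with the rows outside $I$ set to zero. Apply Proposition 1 to it with $L=21+\lceil\log_2\kappa\rceil$. From now on, $\mu$ refers to this new certificate. On $\mathcal G$, every $X_j$ is at most $1/2$.

We now build the instance. Each $A_k$ is the identity, the private constraints are bounds on the variables, and resources outside $J'$ are unused. For each $j\in J'$:

- The parties outside $I$ have fixed allowances for optional consumption totaling $1/4$, worth $M\mu_j$ per unit.
- Each party $k\in I$ must consume $d_{kj}/4$ and has zero utility.
- Further fixed compulsory consumption totaling $3/4$ is spread over the parties.

The last item fits within the shares. After reserving the allowances and $w_{kj}/4$ for each $k\in I$, at least $\frac34\cdot\frac32-\frac14=\frac78$ remains.

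On $\mathcal G$, compulsory consumption is at most $7/8$ of each resource. For $t\in[7/8,1]$, we then have $Z(t)=M\sum_j\mu_j(t-3/4-X_j/4)$ plus a constant. So Assumption 1 holds.

Run an $(\alpha,\beta)$-accurate $\rho$-private protocol, and write its optional consumption of resource $j$ as $(1-Y_j)/4$. The parties outside $I$ have fixed datasets, so the law of their plans given the transcript does not depend on the demands. Publishing $Y$ is therefore post-processing.

Feasibility implies $Y\ge X$. On $\mathcal G$, the utility loss is $\frac M4\sum_j\mu_j(Y_j-X_j)$. Proposition 1 forces $4\alpha>10^{-8}a/(5000\sqrt L)$. Letting $a$ increase to $\min\{\Psi,1\}$ completes the proof. $\blacksquare$

**Proof of Theorem 3.** For the upper bound, take a design of value at most $\psi$ and add the reports of Step 2 of Algorithm 1 with $T=1$. The bias is at most $\psi$. By (1), some coordinate of the noise exceeds $2\psi$ in absolute value with probability at most $2\sum_j\beta_j^4\le\beta$.

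For the lower bound, fix $0<a<\Psi$ and apply Lemma 2 and Proposition 1 with $L=21$. Given an estimate with error $e$, put $Y=\hat X+e\mathbf 1$. Then $0\le Y_j-X_j\le2e$ for all $j$ with probability at least $1-\beta$. Hence $2e>10^{-8}a/(5000\sqrt{21})$. $\blacksquare$

### A.5 Proofs of the Corollaries

**Proof of Corollary 1.** The hard instances above for a matrix $\tilde W\le W$ remain hard under $W$, because their private constraints already enforce $\tilde W$. Choose $\tilde W$ to retain a largest entry of $W$ and to have all column sums equal to $3/2$.

Since $n_j/\rho\ge1$, every design for $\tilde W$ has value at least $\max\{\bar w_{kj},\tilde w_{kj}-\bar w_{kj}\}\ge\tilde w_{kj}/2$. Theorem 2 gives the first claim.

An $(\alpha,0)$-accurate protocol is also $(\alpha,\beta)$-accurate for $\beta=\min\{1/100,e^{-4K\rho}\}$. Consider any design for this $\beta$, and any column. If its caps sum to at most $1/2$, the bias is at least one. Otherwise, the noise term is at least $\sqrt{\log(1/\beta)/(4K\rho)}\ge1$. Thus $\Psi(\tilde W,\rho,\beta)\ge1$, and Theorem 2 gives the second claim. $\blacksquare$

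**Proof of Corollary 2.** The designs with $\beta_j=\beta/m$ and $\bar w_{kj}=\min\{a_k,\tau\}$ show that $\Psi\le\Phi$.

Conversely, take a design of value $\psi$. At least $m/2$ columns have $\beta_j\le2\beta/m$, and hence $n_j\ge\frac12\log(m/\beta)$. Let $\bar a$ be the average of these columns of $\bar W$. Applying $\bar WN^{1/2}$ to their normalized indicator vector gives
$$\sqrt{m\log(m/\beta)/\rho}\,\|\bar a\|_2\le2\psi.$$
Also, $\sum_k(a_k-\bar a_k)\le\psi$. Among vectors between $0$ and $(a_k)_k$ with a given sum, one of the form $(\min\{a_k,\tau\})_k$ has the least Euclidean norm. Therefore $\Phi\le2\psi$. $\blacksquare$

## Appendix B: Dual Formulation

**Lemma 2.** *Let $W$ be nonnegative, $\rho>0$ and $0<\beta<1$. If $0<a<\Psi(W,\rho,\beta)$, then $W$ has an $(a,1)$-certificate.*

**Proof.** Let $J_0$ be the set of columns with sum greater than $a$. It is nonempty, since otherwise zero caps would give $\Psi\le a$. Working on these columns, define the compact convex sets
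$$\mathcal R=\Big\{r\ge0:\sum_jr_{kj}\le\rho\text{ for all }k\Big\},$$
$$\mathcal Y=\Big\{(\pi,y):\pi\text{ is a probability vector},\ 0\le y_{kj}\le\pi_j,\ \sum_ky_{kj}w_{kj}\ge a\pi_j\Big\}.$$
With terms for $\pi_j=0$ read as zero, the function
$$F(r;\pi,y)=\sum_{k,j}r_{kj}\frac{y_{kj}^2}{\pi_j}+\sum_j\pi_j\log(\beta\pi_j)$$
is continuous, affine in $r$ and convex in $(\pi,y)$. Writing $y_{kj}=\pi_j\theta_{kj}$, we have
$$\max_{r\in\mathcal R}F=\rho\sum_k\max_j\pi_j\theta_{kj}^2-H.$$

Suppose no certificate exists. Then $\min_{\mathcal Y}\max_{\mathcal R}F>0$, and the minimax theorem gives $r\in\mathcal R$ with $\min_{\mathcal Y}F(r;\cdot)>0$. After a small perturbation, we may assume that all entries of $r$ are positive. Let
$$E_j=\min\Big\{\sum_kr_{kj}\theta_k^2:\ \theta\in[0,1]^K,\ \sum_k\theta_kw_{kj}\ge a\Big\}>0.$$
Evaluating $F$ at these minimizers, with $\pi_j$ proportional to $e^{-E_j}$, gives $\sum_{j\in J_0}e^{-E_j}<\beta$. Set $\beta_j=e^{-E_j}$.

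Fix $j\in J_0$. By Lagrange duality, there is $t\ge0$ such that
$$E_j=2ta+\sum_k\min_{0\le\theta\le1}(r_{kj}\theta^2-2t\theta w_{kj}).$$
We have $t>0$ because $E_j>0$. Put $\bar w_{kj}=\min\{w_{kj},r_{kj}/t\}$. The inner minimum equals $-t^2\bar w_{kj}^2/r_{kj}-2t(w_{kj}-\bar w_{kj})$. Rearranging and applying the arithmetic–geometric mean inequality gives
$$a\ge\Big(E_j\sum_k\frac{\bar w_{kj}^2}{r_{kj}}\Big)^{1/2}+\sum_k(w_{kj}-\bar w_{kj}).$$
Give the columns outside $J_0$ zero caps, and divide the unused failure probability among them. Since $\log(1/\beta_j)=E_j$ on $J_0$, Lemma 1 shows that this design has value at most $a$. This contradicts $a<\Psi$. $\blacksquare$
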